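# A Short Proof of the Convergence Rate of the Symmetric Rank One Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khalfan, Byrd, and Schnabel proved that the line search SR1 method in $n$ variables is $(n+1)$-step q-superlinearly and $2n$-step q-quadratically convergent. They assume that the iterates converge to a minimizer near which the Hessian is positive definite and Lipschitz continuous, that the usual denominator condition holds, and that the Hessian approximations are bounded and eventually positive definite. We give a short, self-contained proof of their theorem by following one determinant from each iteration to the next. Under the same assumptions, the proof gives the stronger conclusion that convergence is $(n+1)$-step q-quadratic. A brief additional argument shows that their original rates hold without the boundedness assumption.

## 1. Introduction

The subject of this paper is the rate at which the symmetric rank one (SR1) method solves the problem

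$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is twice continuously differentiable. The method keeps a symmetric approximation $B$ to the Hessian. After a step $s$ that changes the gradient by $y$, it replaces $B$ by

$$B_+=B+\frac{vv^T}{s^Tv},\qquad v=y-Bs, \tag{1.2}$$

with the convention that $B_+=B$ if $v=0$.

On a strictly convex quadratic, the method terminates within $n+1$ iterations if its updates are well defined (Fiacco and McCormick [1968]). For general functions, Conn, Gould, and Toint [1991] bounded the extent to which later updates disturb earlier secant equations. They deduced that the matrices converge to the Hessian when the iterates converge, the denominators in (1.2) are not too small, and the steps are uniformly linearly independent.

Khalfan, Byrd, and Schnabel [1990, Theorem 3.1] replaced the independence assumption by boundedness and eventual positive definiteness of the matrices. Writing $e_k$ for the distance from the $k$th iterate to the minimizer, they proved that

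$$e_{k+p}=O\big(e_k^{p/n}\big)\qquad\text{for each } p\ge n+1. \tag{1.3}$$

Their proof starts from the bound of Conn, Gould, and Toint. It uses the singular values of matrices of normalized steps to locate, among any $n+1$ steps, one that lies near the span of a well conditioned set of its predecessors. It shows that the Hessian approximation is accurate along that step, and then repeats the selection $p-n$ times. Byrd, Khalfan, and Schnabel [1996] extended this analysis to a trust region method, and Huang, Absil, and Gallivan [2015] to Riemannian manifolds. We know of no earlier proof of (1.3) along substantially different lines.

The proof given here uses no earlier secant equations, no matrices of steps, and no selection of good iterations. It bounds each error ratio $e_{j+1}/e_j$ by a small multiple of a ratio of consecutive determinants, and multiplies these bounds. Under the assumptions of Khalfan, Byrd, and Schnabel, this gives (1.3) with the exponent $p-n+1$ in place of $p/n$.

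Determinants have a long history in the analysis of secant methods; see Powell [1976] and Byrd and Nocedal [1989]. The closest arguments to ours are those of Rodomanov and Nesterov [2021] and, for SR1, Ye, Lin, Zhang, and Chang [2021], who bound a product of convergence factors by a telescoping log-determinant. The latter authors use the determinant of $B$ relative to the Hessian. They need $B$ to dominate the Hessian, which for nonquadratic $f$ they arrange by modifying the method. We instead use the determinant of the Hessian *error*, shifted by an imaginary multiple of the identity so that the error may be indefinite. Regularized determinants are a familiar substitute for rank (Fazel, Hindi, and Boyd [2003]), but we have not seen this one applied to SR1. We also mention Griewank, Schlenkrich, and Walther [2008], who obtained the optimal r-order without an independence assumption for a different rank one update, which requires adjoint vectors.

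Section 2 states the algorithm, and Section 3 contains the whole proof of the main theorem. Section 4, which is not needed for that proof, relaxes some of the assumptions. Section 5 concludes.

## 2. The Algorithm

We write $g_k=\nabla f(x_k)$. All norms are Euclidean or induced by the Euclidean norm.

**Algorithm 2.1** SR1 method (Line Search)

**Step 0** Choose $x_0$, a symmetric matrix $B_0$, and $\alpha\in(0,\frac12)$. Set $k=0$.

**Step 1** If $g_k=0$, stop.

**Step 2** Set $d_k=-(B_k+\mu_kI)^{-1}g_k$. Here $\mu_k=0$ if $B_k$ is positive definite, and otherwise $\mu_k$ makes $B_k+\mu_kI$ positive definite.

**Step 3** Find $\lambda_k\in(0,1]$ with
$$f(x_k+\lambda_kd_k)\le f(x_k)+\alpha\lambda_kg_k^Td_k, \tag{2.1}$$
taking $\lambda_k=1$ whenever this value satisfies (2.1).

**Step 4** Set $s_k=\lambda_kd_k$, $x_{k+1}=x_k+s_k$, $y_k=g_{k+1}-g_k$, and $v_k=y_k-B_ks_k$.

**Step 5** Obtain $B_{k+1}$ from (1.2), increase $k$ by one, and return to Step 1.

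This includes Algorithm 2.1 of Khalfan, Byrd, and Schnabel [1990], which takes $\alpha=10^{-4}$ and backtracks by interpolation. The rule for $\mu_k$ is the one they assume in their theorem. We consider runs that do not terminate, so that $g_k\neq0$ and $s_k\ne0$ for all $k$.

## 3. Convergence Rate of the SR1 Method

The idea comes from the quadratic case. If $f$ has constant Hessian $H$, each nontrivial update lowers the rank of $B-H$ by one, so there are at most $n$ such updates. For general $f$, the equation $y=Hs$ holds only up to an error $\epsilon\|s\|$, and we replace the rank by $|\det(B-H+i\epsilon I)|$. An update with relative residual $\rho=\|v\|/\|s\|$ multiplies this number by $O(\epsilon/\rho)$, yet the number cannot fall below $\epsilon^n$. Hence $p$ consecutive residuals have product $O(\epsilon^{p-n})$.

**Assumptions**

**3.1** The point $x_*$ is a local minimizer of $f$, the matrix $H=\nabla^2f(x_*)$ is positive definite, and $\nabla^2 f$ is Lipschitz continuous with constant $\gamma$ near $x_*$.

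**3.2** The iterates $x_k$ converge to $x_*$.

**3.3** There is an $r\in(0,1)$ such that $|s_k^Tv_k|\ge r\|s_k\|\|v_k\|$ for all $k$.

**3.4** The matrix $B_k$ is positive definite for all sufficiently large $k$.

Put $e_k=\|x_k-x_*\|$ and $\rho_k=\|v_k\|/\|s_k\|$. Under Assumptions 3.1 and 3.2 there are constants $\kappa\ge1$ and $K$ such that, whenever $j\ge k\ge K$,

$$e_j\le\kappa e_k\le 1,\qquad e_j\le\kappa\|g_j\|,\qquad \|y_j-Hs_j\|\le\kappa e_k\|s_j\|. \tag{3.1}$$

The first estimate holds because $e_k\to0$, $f(x_j)\le f(x_k)$, and $f(x)-f(x_*)$ lies between two positive multiples of $\|x-x_*\|^2$ near $x_*$. The second holds because $g_j=H(x_j-x_*)+o(e_j)$. The third follows from the first, after enlarging $\kappa$ and $K$, because

$$\|y_j-Hs_j\|=\Big\|\int_0^1\big(\nabla^2f(x_j+ts_j)-H\big)s_j\,dt\Big\|\le\gamma\max\{e_j,e_{j+1}\}\|s_j\|.$$

For $\epsilon>0$ and a real symmetric matrix $B$, define

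$$D(B)=|\det(B-H+i\epsilon I)|,\qquad i=\sqrt{-1}.$$

The matrix $B-H+i\epsilon I$ is normal, and its eigenvalues have imaginary part $\epsilon$. Therefore

$$\|(B-H+i\epsilon I)^{-1}\|\le\frac1\epsilon,\qquad \epsilon^n\le D(B)\le(\epsilon+\|B-H\|)^n. \tag{3.2}$$

The first lemma describes the effect of a single update on $D$.

**Lemma 3.1** *Let $B_+$ be given by (1.2), where $B$ is symmetric and $s\neq0$. If $\|y-Hs\|\le\epsilon\|s\|$ and $|s^Tv|\ge r\|s\|\|v\|$ with $r>0$, then*

$$\frac{\|v\|}{\|s\|}\le\frac{6\epsilon}{r}\,\frac{D(B)}{D(B_+)}.$$

**Proof.** We may assume $v\ne0$. Let $Z=B-H+i\epsilon I$ and $w=y-Hs+i\epsilon s$. Then $\|w\|\le2\epsilon\|s\|$ and $v=w-Zs$, so by (3.2),

$$Z^{-1}v=Z^{-1}w-s,\qquad \|Z^{-1}v\|\le3\|s\|.$$

The formula for the determinant of a rank one modification gives

$$\frac{D(B_+)}{D(B)}=\left|1+\frac{v^TZ^{-1}v}{s^Tv}\right|=\frac{|v^TZ^{-1}w|}{|s^Tv|}. \tag{3.3}$$

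Here $T$ denotes transposition without conjugation. Since $Z^T=Z$, the last numerator equals $|(Z^{-1}v)^Tw|\le6\epsilon\|s\|^2$. The denominator is at least $r\|s\|\|v\|$, and the result follows. □

The second lemma says that the residual controls the progress of a step. It is a form of the standard argument of Dennis and Moré [1974, 1977], which we give in full.

**Lemma 3.2** *Under Assumptions 3.1 and 3.2 there is a constant $C\ge1$ such that*

$$e_{j+1}\le C\rho_je_j$$

*for all sufficiently large $j$ at which $B_j$ is positive definite.*

**Proof.** Let $\sigma>0$ be the smallest eigenvalue of $H$, and let $\delta=\frac12(\frac12-\alpha)\sigma$. If $\rho_j>\delta$, then (3.1) gives $e_{j+1}\le\kappa e_j\le(\kappa/\delta)\rho_je_j$.

Now consider the indices with $\rho_j\le\delta$ and $B_j$ positive definite. We have $g_j=-B_jd_j$ and $(H-B_j)s_j=v_j-(y_j-Hs_j)$. Since $s_j$ is a positive multiple of $d_j$, (3.1) gives

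$$\|g_j+Hd_j\|=\|(H-B_j)d_j\|\le(\delta+o(1))\|d_j\|.$$

As $\delta<\sigma$, this implies $\|d_j\|=O(\|g_j\|)\to0$. By Taylor's theorem,

$$\begin{aligned}
f(x_j+d_j)-f(x_j)-\alpha g_j^Td_j&=(1-\alpha)(g_j+Hd_j)^Td_j-(\tfrac12-\alpha)d_j^THd_j+o(\|d_j\|^2)\\
&\le(\delta-2\delta+o(1))\|d_j\|^2.
\end{aligned}$$

For large $j$ this is negative, so $\lambda_j=1$. Then $B_js_j=-g_j$, which means that $v_j=g_{j+1}$. By (3.1),

$$e_{j+1}\le\kappa\|v_j\|=\kappa\rho_j\|s_j\|\le\kappa\rho_j(e_j+e_{j+1})\le2\kappa^2\rho_je_j.$$

Thus we may take $C=\max\{\kappa/\delta,\,2\kappa^2\}$. □

Multiplying the inequalities of the two lemmas over $p$ iterations proves the main theorem.

**Theorem 3.1** *Let Algorithm 2.1 satisfy Assumptions 3.1–3.4. Then there are constants $c$ and $K_1$ such that, for all $k\ge K_1$ and $p\ge1$,*

$$e_{k+p}\le c^p\,(1+\|B_k-H\|)^n\,e_k^{\,p-n+1}. \tag{3.4}$$

*If also $\|B_k\|\le M$ for all $k$, then for every $p\ge n+1$ and $k\ge K_1$,*

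$$e_{k+p}\le a\,e_k^{\,p-n+1}\le a\,e_k^{\,p/n},\qquad\text{where } a=c^p(1+M+\|H\|)^n. \tag{3.5}$$

**Proof.** Choose $K_1\ge K$ so that Lemma 3.2 applies to every $j\ge K_1$, and let $c=6C\kappa/r$. Fix $k\ge K_1$ and define $D$ using $\epsilon=\kappa e_k\le1$. By (3.1), Lemma 3.1 applies with this $\epsilon$ at every iteration $j\ge k$. Hence

$$\frac{e_{j+1}}{e_j}\le C\rho_j\le c\,e_k\,\frac{D(B_j)}{D(B_{j+1})}. \tag{3.6}$$

Taking the product over $j=k,\dots,k+p-1$ and using (3.2), we obtain

$$\frac{e_{k+p}}{e_k}\le(c\,e_k)^p\,\frac{D(B_k)}{D(B_{k+p})}\le(c\,e_k)^p\,\frac{(1+\|B_k-H\|)^n}{e_k^{\,n}},$$

which is (3.4). Then (3.5) follows because $e_k\le1$ and $p-n+1-p/n=(p-n)(1-1/n)\ge0$. □

The outer inequality in (3.5) is Theorem 3.1 of Khalfan, Byrd, and Schnabel [1990], under exactly their hypotheses. The inner one strengthens their corollary.

**Corollary 3.1** *If Assumptions 3.1–3.4 hold and $\{B_k\}$ is bounded, then*

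$$e_{k+n+1}=O(e_k^2)\qquad\text{and}\qquad e_{k+2n}=O(e_k^{\,n+1}).$$

*In particular, convergence is $(n+1)$-step q-superlinear and $2n$-step q-quadratic.*

**Proof.** Apply (3.5) with $p=n+1$ and with $p=2n$. □

The second estimate gives an r-order of at least $(n+1)^{1/(2n)}$. For comparison, the best r-order that follows from (1.3) is about $1.44^{1/n}$ for large $n$.

## 4. Positive Definiteness and Boundedness of the SR1 Matrices

Khalfan, Byrd, and Schnabel remark that their argument tolerates some indefinite matrices and some skipped updates. The same is true of ours. Fix $r\in(0,1)$, and call iteration $j$ *regular* if $B_j$ is positive definite and $|s_j^Tv_j|\ge r\|s_j\|\|v_j\|$.

**Theorem 4.1** *Suppose that Algorithm 2.1 is modified to set $B_{j+1}=B_j$ whenever $|s_j^Tv_j|<r\|s_j\|\|v_j\|$, and that Assumptions 3.1 and 3.2 hold. Then there are constants $c$ and $K_1$ such that, for all $k\ge K_1$ and $p\ge1$,*

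$$e_{k+p}\le c^p\,(1+\|B_k-H\|)^n\,e_k^{\,q-n+1},$$

*where $q$ is the number of regular iterations among $k,\dots,k+p-1$.*

**Proof.** Neither (3.1) nor Lemma 3.2 depends on how $B_j$ is updated. With $c$ and $\epsilon$ as before, (3.6) therefore holds at the regular iterations $j\ge k$, once $k$ is large. At every iteration $j\ge k$ we have $D(B_{j+1})\le(2/r)D(B_j)$. This is trivial if the matrix is unchanged, and otherwise it follows from (3.3) and $\|Z^{-1}w\|\le2\|s\|$. So at the iterations that are not regular,

$$\frac{e_{j+1}}{e_j}\le\kappa\le c\,\frac{D(B_j)}{D(B_{j+1})}.$$

Multiply these inequalities and use (3.2) as before. □

Returning to the unmodified algorithm, we show that the exponent $p/n$ does not require a bound on the matrices.

**Theorem 4.2** *Let Algorithm 2.1 satisfy Assumptions 3.1–3.4. Then (1.3) holds, whether or not $\{B_k\}$ is assumed bounded.*

**Proof.** If $n=1$, then $B_{j+1}=y_j/s_j\to H$, and (3.5) applies. Let $n\ge2$ and put $b_j=1+\|B_j-H\|$. For $j\ge K_1$, (3.1) gives $\rho_j\le b_j$, so

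$$b_{j+1}\le b_j+\rho_j/r\le(1+1/r)\,b_j.$$

Choose $\theta>0$ with $\theta^{1/2}(1+1/r)^n<1$, and fix one $k\ge K_1$ with $c\,e_k\le\theta$. Letting $p$ vary in (3.4) shows that $e_j=O(\theta^j)$. Hence $b_j^ne_j^{1/2}\to0$.

Now fix $p\ge n+1$. For all large $k$, (3.4) gives $e_{k+p}\le c^pe_k^{\,p-n+1/2}$. The exponent is at least $p/n$, because $(p-n)(1-1/n)\ge\frac12$. □

## 5. Conclusions and Future Research

The theorem of Khalfan, Byrd, and Schnabel follows from one determinant identity, together with the standard fact that a small secant residual produces a good step. Under their assumptions, the argument shows that $n+1$ iterations already give quadratic convergence.

Like theirs, our results presuppose that the iterates converge. Some positive definiteness is also needed for this line search method, as their Example 4.1 shows. Lemma 3.1, however, makes no reference to how the step is chosen. It is natural to ask whether it also shortens the trust region analysis of Byrd, Khalfan, and Schnabel [1996], in which positive definiteness is not assumed.

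## References

R. H. Byrd, H. F. Khalfan, and R. B. Schnabel, (1996), *Analysis of a symmetric rank-one trust region method,* SIAM J. Optim., 6, pp. 1025–1039.

R. H. Byrd and J. Nocedal, (1989), *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization,* SIAM J. Numer. Anal., 26, pp. 727–739.

A. R. Conn, N. I. M. Gould, and Ph. L. Toint, (1991), *Convergence of quasi-Newton matrices generated by the symmetric rank one update,* Math. Programming, 50, pp. 177–195.

J. E. Dennis, Jr. and J. J. Moré, (1974), *A characterization of superlinear convergence and its application to quasi-Newton methods,* Math. Comp., 28, pp. 549–560.

J. E. Dennis, Jr. and J. J. Moré, (1977), *Quasi-Newton methods, motivation and theory,* SIAM Review, 19, pp. 46–89.

M. Fazel, H. Hindi, and S. P. Boyd, (2003), *Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices,* Proc. American Control Conference, pp. 2156–2162.

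A. V. Fiacco and G. P. McCormick, (1968), *Nonlinear Programming,* John Wiley & Sons, New York.

A. Griewank, S. Schlenkrich, and A. Walther, (2008), *Optimal r-order of an adjoint Broyden method without the assumption of linearly independent steps,* Optim. Methods Softw., 23, pp. 215–225.

W. Huang, P.-A. Absil, and K. A. Gallivan, (2015), *A Riemannian symmetric rank-one trust-region method,* Math. Programming, 150, pp. 179–216.

H. Khalfan, R. H. Byrd, and R. B. Schnabel, (1990), *A theoretical and experimental study of the symmetric rank one update,* Technical Report CU-CS-489-90, University of Colorado at Boulder. Journal version: SIAM J. Optim., 3 (1993), pp. 1–24.

M. J. D. Powell, (1976), *Some global convergence properties of a variable metric algorithm for minimization without exact line searches,* in Nonlinear Programming, SIAM-AMS Proceedings, 9, pp. 53–72.

A. Rodomanov and Yu. Nesterov, (2021), *New results on superlinear convergence of classical quasi-Newton methods,* J. Optim. Theory Appl., 188, pp. 744–769.

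H. Ye, D. Lin, Z. Zhang, and X. Chang, (2021), *Explicit superlinear convergence rates of the SR1 algorithm,* arXiv:2105.07162.
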